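\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\etal}{\textit{et al.}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\title{On Error Bounds for Tensor Train Completion:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imaizumi, Maehara and Hayashi stated two error bounds for tensor train (TT) completion, one for a convex relaxation and one for their scalable algorithm TT-RALS. In this paper, we examine both. First, we give a short proof of their main result, the bound for TT-RALS. It uses the matrix Bernstein inequality once and is otherwise linear algebra. It also establishes the contraction that the original proof assumes. Next, we show that the convex bound is false as stated: it can fail even when a constant fraction of the entries is observed. We prove it with one more term in the sample size, and show that this term is necessary up to a logarithm.
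\end{abstract}

\section{Introduction}

The \emph{tensor train (TT)} format \cite{ose} stores a tensor of order $K$ as a chain of $K$ small cores. Imaizumi \etal~\cite{imh} studied how accurately a tensor of low TT rank can be estimated from noisy observations of random entries. They considered a convex estimator and a penalized alternating least squares (ALS) method called TT-RALS. For each, they stated an error bound proportional to $\lambda_n\sum_k\sqrt{R_k}$, where $\lambda_n$ is the regularization coefficient and $(R_k)_k$ is the TT rank. Only one unfolding of the tensor is required to be incoherent.

Their analysis has two difficulties. First, both proofs invoke the stability theorem for matrix completion \cite{cp}. That theorem rests on a dual certificate, and it concerns perturbations that do not increase the Schatten norm of the matrix. Neither estimator is shown to produce such a perturbation. Second, the proof for TT-RALS follows the error of each core separately. This leads to many cross terms and to a coefficient $\chi$ that is assumed to be less than one.

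In this paper, we prove the TT-RALS theorem \cite[Theorem 5]{imh} by following the error of the whole tensor. Each update makes this error almost orthogonal to the subspace just searched. The error at the end of a sweep splits into $K$ orthogonal pieces, and the $k$-th piece is controlled by the $k$-th update. Hence a sweep halves the error, up to a statistical term. No dual certificate and no recovery theorem is needed. The complete proof of this result, Theorem~\ref{thm:als}, consists of Appendices~\ref{app:iso} and~\ref{app:als}.

The convex theorem \cite[Theorem 3]{imh} cannot be proved at its stated strength, because it is false. We give a counterexample in Theorem~\ref{thm:counter} and a corrected statement in Theorem~\ref{thm:convex}.

\section{Preliminaries}

\subsection{Notation}

Tensors belong to $\R^{I_1\times\cdots\times I_K}$, where $K\ge2$ and all $I_k\ge2$. We write $N=\prod_kI_k$, $I_{\le k}=\prod_{j\le k}I_j$ and $I_{k<}=N/I_{\le k}$. The unfolding $Q_k(X)$ is the $I_{\le k}\times I_{k<}$ matrix whose rows are indexed by the first $k$ modes of $X$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The Frobenius and Schatten-1 norms are $\|\cdot\|_F$ and $\|\cdot\|_s$. The orthogonal projection onto a subspace $W$, or onto the column space of a matrix $W$, is $P_W$.

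\subsection{Tensor Train Decomposition}

Let $X^*\ne0$ be the true tensor. Its TT rank is given by $R_k=\operatorname{rank}Q_k(X^*)$ for $1\le k<K$, and we set $R_0=R_K=1$. Cores $\mG=\{G_k\}_{k=1}^K$ with $G_k\in\R^{I_k\times R_{k-1}\times R_k}$ define the tensor
\[
[X(\mG)]_{i_1,\dots,i_K}=[G_1]_{i_1,:,:}\cdots[G_K]_{i_K,:,:}.
\]
Let $\mM$ be the set of all such tensors, and write $X^*=X(\mG^*)$. The matrix $Q_k(X(\mG))$ is the product of an $I_{\le k}\times R_k$ matrix $G_{\le k}$, built from the first $k$ cores, and an $R_k\times I_{k<}$ matrix $G_{k<}$, built from the others.

Let $Q_k(X^*)=U_k\Sigma_kV_k^T$ be a compact singular value decomposition. Let $\sigma_*>0$ be the smallest diagonal entry of $\Sigma_1,\dots,\Sigma_{K-1}$. The \emph{coherence} $\mu_k$ is the least number such that
\[
\max_i\|P_{U_k}e_i\|^2\le\frac{\mu_kR_k}{I_{\le k}},\qquad
\max_j\|P_{V_k}e_j\|^2\le\frac{\mu_kR_k}{I_{k<}}.
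\]
Summing over $i$ gives $\mu_k\ge1$. This is the standard definition. We regard the index range and the restriction $\mu<1$ printed in \cite[Assumption 2]{imh} as misprints.

Throughout, we fix one index $k'<K$ and abbreviate
\[
d_1=I_{\le k'},\qquad d_2=I_{k'<},\qquad M=\max\{d_1,d_2\},\qquad
\rho_k=\mu_kR_k,\qquad \rho=\rho_{k'}.
\]
Since $2^K\le N\le M^2$, we have $K\le3\log M$.

\subsection{Tensor Completion Problem}

Let $S$ be a uniformly random set of $n$ positions, and put $p=n/N$. The operator $\fX$ lists the entries in $S$, and $\fX^*$ is its adjoint. We observe $Y=\fX(X^*)+\mE$. All probabilities refer to $S$, and our results hold simultaneously for all noise vectors $\mE$.

The coefficient $\lambda_n>0$ is chosen in \cite{imh} so that
\begin{equation}\label{eq:lambda}
\lambda_n\ge\|\fX^*(\mE)\|_\infty/n.
\end{equation}
There, $\|\cdot\|_\infty$ is defined as the largest absolute entry but is used as a spectral norm. We cover both meanings. Put $\kappa=\sqrt n$ for the first, and $\kappa=1$ if it means the largest spectral norm of an unfolding. In either case, \eqref{eq:lambda} implies
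\begin{equation}\label{eq:noise}
\|\mE\|\le n^{3/2}\lambda_n,\qquad \max_{k<K}\|Q_k(\fX^*(\mE))\|\le\kappa n\lambda_n.
\end{equation}

\section{Convex Formulation and Alternating Minimization}

The Schatten TT norm \cite{phien} is $\|X\|_{s,T}=\frac1{K-1}\sum_{k<K}\|Q_k(X)\|_s$. Every unfolding has rank at most $\sqrt N$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lip}
\|X\|_{s,T}\le N^{1/4}\|X\|_F\ \text{ for all }X,\qquad
\|X\|_{s,T}\le\frac{\sum_{k<K}\sqrt{R_k}}{K-1}\|X\|_F\ \text{ for }X\in\mM.
\end{equation}
The convex estimator $\hat X$ is any solution of
\begin{equation}\label{eq:convex}
\min_X\ \frac1{2n}\|Y-\fX(X)\|^2+\lambda_n\|X\|_{s,T}.
\end{equation}

TT-RALS replaces $Q_k(X)$ by a small matrix $\mP_k(X)$, obtained by multiplying $Q_k(X)$ on both sides by sparse random matrices. Its objective is
\begin{equation}\label{eq:als}
\frac1{2n}\|Y-\fX(X(\mG))\|^2+\lambda_ng(X(\mG)),\qquad
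g(X)=\frac1{K-1}\sum_{k<K}\|\mP_k(X)\|_s.
\end{equation}
One iteration, or \emph{sweep}, minimizes \eqref{eq:als} over $G_1,\dots,G_K$ in turn. As in the analysis of \cite{imh}, each minimization is exact. Ties may be broken arbitrarily. We denote the cores after $t$ sweeps by $\mG^t$.

\section{Theoretical Analysis}

This section states the results. The appendices contain the proofs.

\subsection{Convex Solution}

Theorem 3 of \cite{imh} asserts the following. If \eqref{eq:lambda} holds and
\begin{equation}\label{eq:n}
n\ge C_m\,\mu_{k'}^2R_{k'}M\log^3M,
\end{equation}
then, with probability at least $1-M^{-3}$,
\begin{equation}\label{eq:claim}
\|\hat X-X^*\|_F\le C_X\frac{\lambda_n}{K}\sum_{k<K}\sqrt{R_k}.
\end{equation}
In its proof, $C_X$ depends on $n$ and the dimensions. The next theorem refutes this assertion.

\begin{theorem}\label{thm:counter}
Let $h$ divide $I\ge2$, and let $q$ be an integer with $1\le q\le I/h$. There is a tensor $X^*\in\R^{I\times I\times I^2}$ with
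\[
R_2=1,\qquad\mu_2\le4,\qquad R_1=\min\{q+1,I/h\},\qquad\rho_1=I/h
\]
and the following property. Let $k'=2$, so that $M=I^2$. If $n\le\rho_1^2M/32$, then with probability at least $1/2$, for every $\lambda_n>0$, every solution of \eqref{eq:convex} satisfies
\[
\|\hat X-X^*\|_F\ge qh/4-\|\mE\|.
\]
\end{theorem}

Take $h=1$ and $n=\lfloor N/32\rfloor$. Condition \eqref{eq:n} asks for only $O(\sqrt N\log^3N)$ observations, so it holds for large $I$. Yet the error stays away from zero as $\lambda_n$ and the noise tend to zero. Thus \eqref{eq:claim} fails even if $C_X$ may depend on $n$ and $X^*$. For $q=1$ the TT rank is $(2,1)$, and for $q=I$ both coherences are at most $4$. Neither small ranks alone nor incoherence of all unfoldings alone is enough.

The missing quantity is $\nu=\sum_{k<K,\,k\ne k'}\rho_k$.

\begin{theorem}\label{thm:convex}
There is a numerical constant $C$ such that, if
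\begin{equation}\label{eq:n2}
n\ge C(\rho\log M+\nu^2)M\log M,
\end{equation}
then with probability at least $1-M^{-3}$, for every $\lambda_n>0$, every solution of \eqref{eq:convex} satisfies
\[
\|\hat X-X^*\|_F\le16KN^{1/4}p^{-1/2}\bigl(\|\mE\|+N^{1/4}n\lambda_n\bigr).
\]
In particular, \eqref{eq:lambda} implies \eqref{eq:claim} with $C_X=64KnN^{3/4}$.
\end{theorem}

Theorem~\ref{thm:counter} shows that the term $\nu^2M$ cannot be reduced in general. The original condition \eqref{eq:n} implies \eqref{eq:n2} when $\nu=O(\mu_{k'}\sqrt{R_{k'}}\log M)$. This includes $K=2$, and tensors of any order whose ranks and coherences are bounded.

We do not claim that our $C_X$ is optimal. It exceeds the value of order $n$ reached in the proof in \cite{imh}, but that value is unattainable. Indeed, let $X^*$ be the $d\times d$ all-ones matrix, $\mE=0$ and $\lambda_n=2/d$. Under \eqref{eq:n}, with high probability each row and column contains at most $2n/d$ observations. Then $\|\fX^*(Y)\|\le n\lambda_n$, so $\hat X=0$ solves \eqref{eq:convex}, which forces $C_X\ge N$.

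\subsection{TT-RALS Solution}

Theorem 5 of \cite{imh} has two further hypotheses. The first is that the initial cores are sufficiently close to the true ones. The radius $C_\gamma$ is left unspecified there, and we supply a value. Put
\[
r=\frac{\sigma_*}{100}\sqrt{\frac pK}.
\]

\begin{assumption}[Initial Point]\label{as:init}
For every $k$, $\|G_k^*\|_F=1$ and $\|G_k^0-G_k^*\|_F\le C_\gamma$, where $0<C_\gamma\le r/(2K)$.
\end{assumption}

Some restriction on $C_\gamma$ is necessary. With $C_\gamma=1$, all cores may start at zero and remain there.

The second hypothesis is that the conclusion of the random projection theorem \cite[Theorem 1]{imh} holds. The original proof applies it to data-dependent members of $\mM$, so we state it on $\mM$.

\begin{assumption}[Projection]\label{as:proj}
For a given $\epsilon\in(0,1)$, all $k<K$ and all $X\in\mM$,
\[
\frac{1-\epsilon}{R_k}\|Q_k(X)\|_s\le\|\mP_k(X)\|_s\le(1+\epsilon)\|Q_k(X)\|_s.
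\]
\end{assumption}

Our argument needs the upper bound for only one tensor per update, and the lower bound only for the output.

\begin{theorem}\label{thm:als}
Suppose that \eqref{eq:n} holds with $C_m=C_0\bigl(1+\log(1/\epsilon)/\log^2M\bigr)$, where $C_0$ is a numerical constant. Put
\[
b_n=(1+\epsilon)\lambda_n\sum_{k<K}\sqrt{R_k},\qquad\chi=1/2,\qquad C_B=N.
\]
With probability at least $1-\epsilon M^{-3}$, the following holds. If \eqref{eq:lambda} and Assumptions~\ref{as:init} and~\ref{as:proj} are satisfied, and $t\ge(\log\chi)^{-1}\{\log(C_Bb_n/K)-\log C_\gamma\}$, then
\[
\|X(\mG^t)-X^*\|_F\le C_A(1+\epsilon)\lambda_n\sum_{k<K}\sqrt{R_k}.
\]
The constant $C_A$ depends only on $X^*$, $n$ and $\epsilon$. When $9\kappa Nb_n\le r$, one can take $C_A=11\kappa N$.
\end{theorem}

The sample size, probability, iteration count and bound have the form stated in \cite{imh}, and only $\mu_{k'}$ enters. The constant $C_A$ in the original proof also depends on $n$, the dimensions and the true cores. Our $C_m$ is at most a numerical constant when $\epsilon\ge1/M$.

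The factor $N$ in $C_A$ comes from the normalization of \eqref{eq:als}. For a fully observed matrix and $\mP_1=Q_1$, the penalty shrinks the singular values by $N\lambda_n$.

There is no conflict with Theorem~\ref{thm:counter}. The iterates of TT-RALS remain in $\mM$, whereas the convex estimator may raise the rank of one unfolding to lower the norm of another.

\section{Related Work}

Rohwedder and Uschmajew \cite{ru} proved local convergence of ALS in the TT format for smooth objectives, under a condition on the Hessian. Oseledets \etal~\cite{oru} analyzed ALS as minimization over moving subspaces, a view that we adopt. The orthogonal splitting in our proof is the one behind the TT-SVD \cite{ose}. The principle that one sweep reproduces a fully known low-rank tensor appears in Lubich \etal~\cite{lov} for a splitting integrator, and in Huber \etal~\cite{hsw}, who relate ALS to a randomized TT-SVD. We use a version of it that tolerates an error in every update.

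For completion, Cai \etal~\cite{clx} and Budzinskiy and Zamarashkin \cite{bz} analyzed Riemannian gradient methods. The latter need fewer observations than \eqref{eq:n} when all unfoldings are incoherent and the ranks are small. Our Lemma~\ref{lem:iso} is the tangent space estimate of Cand\`es and Recht \cite{cr}, proved as in \cite{gross,recht}. Its use in a ball of radius proportional to $\sigma_*\sqrt p$ follows Wei \etal~\cite{wei} and \cite{bz}. These results do not cover the objective \eqref{eq:als}, and we know of no argument for the TT-RALS bound other than the one in \cite{imh}. Table~\ref{tab} compares the local results.

\begin{table}[htbp]
\centering\small
\begin{tabular}{rcccc}
\hline
Analysis & Method & Condition & Nonsmooth penalty & Contraction\\
\hline
\cite{ru} & ALS & rank of the Hessian & & proved\\
\cite{bz} & Riemannian gradient & all unfoldings incoherent & & proved\\
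\cite{imh} & TT-RALS & one unfolding incoherent & \checkmark & assumed\\
\textbf{Theorem~\ref{thm:als}} & TT-RALS & one unfolding incoherent & \checkmark & proved\\
\hline
\end{tabular}
\caption{Local convergence results in the TT format.}\label{tab}
\end{table}

On the convex side, Mu \etal~\cite{mu} showed that sums of Schatten norms are inefficient for Gaussian measurements. Huang \etal~\cite{huang} proved exact recovery for Tucker unfoldings under an additional condition on the sum of their polar factors, and $\nu$ plays the same role here. The proof of Theorem~\ref{thm:convex} uses the golfing scheme \cite{gross,recht}, row and column norms as in Chen \cite{chen}, and the splitting of the error from Cand\`es and Plan \cite{cp}. Block matrices like those in our counterexample are familiar from \cite{chen}. For matrices, Hariri \cite{hariri} and Yan \etal~\cite{yan} recently reached the optimal sample size, one logarithm below \eqref{eq:n2}. Yan \etal\ also combine several norms in a single contraction estimate.

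\section{Conclusion}

We derived the error bound for TT-RALS from one concentration estimate and an orthogonal decomposition of the error after a sweep. For the convex estimator, we showed that one incoherent unfolding does not suffice, and we identified the missing term in the sample size. We have not determined the best constant $C_X$ or the largest admissible radius $C_\gamma$.

\appendix

\section{Sampling on the Tangent Space}\label{app:iso}

We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp} in the following form. Let $F_a$ be $s_1\times s_2$ matrices indexed by the $N$ positions. Suppose that $\max_a\|F_a\|$, $\|\sum_aF_aF_a^T\|$ and $\|\sum_aF_a^TF_a\|$ are at most $\beta$. If $a_1,\dots,a_\ell$ are drawn uniformly, with or without replacement, then for $0<\delta\le1$,
\begin{equation}\label{eq:bern}
\Pr\Bigl(\Bigl\|\frac N\ell\sum_{i=1}^\ell F_{a_i}-\sum_aF_a\Bigr\|>\delta\Bigr)
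\le(s_1+s_2)\exp\Bigl(-\frac{\delta^2\ell}{4N\beta}\Bigr).
\end{equation}
Here the centered summands have norm at most $2N\beta/\ell$ and total variance at most $N\beta/\ell$. The extension to sampling without replacement is due to Gross and Nesme \cite{gn}.

When a tensor is treated as a matrix below, we mean its unfolding $Q_{k'}$ unless stated otherwise. Put $U=U_{k'}$ and $V=V_{k'}$, and define the complementary orthogonal projections
\[
P^\perp Z=(\Id-P_U)Z(\Id-P_V),\qquad P_TZ=P_UZ+ZP_V-P_UZP_V.
\]

\begin{lemma}\label{lem:iso}
Let $0<\delta\le1$. With probability at least $1-2N\exp(-\delta^2n/(8\rho M))$, every tensor $D$ satisfies
\begin{equation}\label{eq:iso}
\bigl|p^{-1/2}\|\fX(D)\|-\|D\|_F\bigr|\le\delta\|D\|_F+2p^{-1/2}\|P^\perp D\|_F.
\end{equation}
\end{lemma}

\begin{proof}
For $a=(i,j)$, let $v_a$ be the vectorization of $P_T(e_ie_j^T)$. Then
\[
\|v_a\|^2\le\|P_Ue_i\|^2+\|P_Ve_j\|^2\le2\rho M/N,\qquad\sum_av_av_a^T=P_T.
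\]
Apply \eqref{eq:bern} to $F_a=v_av_a^T$ with $\beta=2\rho M/N$. With the stated probability, $\|p^{-1}P_T\fX^*\fX P_T-P_T\|\le\delta$. Hence the left side of \eqref{eq:iso}, evaluated at $P_TD$, is at most $\delta\|D\|_F$. Passing from $P_TD$ to $D$ changes each of its two terms by at most $p^{-1/2}\|P^\perp D\|_F$.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}

Let $J$ be the $I\times I$ all-ones matrix. Let $\Gamma$ be the $I\times I$ matrix with $q$ disjoint $h\times h$ all-ones blocks on the diagonal and zeros elsewhere. Define
\[
[X^*]_{i,j,l}=1+\Gamma_{ij}.
\]
The matrix $Q_2(X^*)$ has identical columns with entries in $\{1,2\}$, so $R_2=1$ and $\mu_2\le4$.

The matrix $Q_1(X^*)$ consists of $I^2$ copies of the positive semidefinite matrix $J+\Gamma$. The range of $J+\Gamma$ is spanned by the indicators of the $q$ blocks and of the remaining indices. The number of remaining indices is zero or at least $h$, so the projection onto this range has largest diagonal entry $1/h$. This gives the stated $R_1$ and $\rho_1$. Moreover,
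\[
\|X^*\|_{s,T}=\tfrac12\bigl(I\operatorname{tr}(J+\Gamma)+I\|J+\Gamma\|_F\bigr)\ge I^2+qhI/2.
\]

Let $\mathbf 1$ be the all-ones tensor, and let $D$ equal $X^*-\mathbf 1$ on $S$ and zero elsewhere. The expectation of $\|D\|_F^2$ is $nqh^2/I^2$. Both unfoldings of $D$ have at most $qh^2$ nonzero rows. By Markov's inequality and $n\le I^4/(32h^2)$, with probability at least $1/2$,
\[
\|D\|_{s,T}\le\sqrt{qh^2}\,\|D\|_F\le qh^2\sqrt{2n}/I\le qhI/4.
\]
The tensor $\mathbf 1+D+\fX^*(\mE)$ fits the observations exactly, so its norm is at least that of $\hat X$. Since $N^{1/4}=I$, \eqref{eq:lip} gives $\|\hat X\|_{s,T}\le I^2+qhI/4+I\|\mE\|$, and then
\[
I\|\hat X-X^*\|_F\ge\|X^*\|_{s,T}-\|\hat X\|_{s,T}\ge qhI/4-I\|\mE\|.
\]
This proves the theorem. \qed

\medskip
The statement in \cite{imh} refers, apparently by a misprint, to the problem whose penalty averages over the mode unfoldings. The same proof applies to that penalty, since its value at $X^*$ is at least $I^2+2qhI/3$ and the upper bounds are unchanged.

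\section{Proof of Theorem \ref{thm:convex}}

We construct a contracting sequence of residuals, deduce that the norm grows in every unobserved direction, and then bound the error.

\paragraph{Step 1.} Estimate the effect of one batch of samples.

Define the norm
\[
\|Z\|_\diamond=\max\Bigl\{\|Z\|,\ \sqrt{d_1/\rho}\,\max_i\|e_i^TZP_V\|,\ \sqrt{d_2/\rho}\,\max_j\|P_UZe_j\|\Bigr\}.
\]
Call a matrix \emph{$w$-flat} if its absolute entries are at most $w/\sqrt N$, its squared row norms are at most $w/d_1$, and its squared column norms are at most $w/d_2$. For a batch of $\ell$ independent uniform positions, let $\mS W=\frac N\ell\sum W_{ij}e_ie_j^T$, with the sum taken over the batch. For a fixed $w$-flat matrix $W$, we claim that
\begin{equation}\label{eq:batch}
\Pr\bigl(\|W-\mS W\|_\diamond>1/4\bigr)\le6M^2\exp\bigl(-\ell/(64wM)\bigr).
\end{equation}
Apply \eqref{eq:bern} with $\beta=wM/N$ to each of the at most $3M$ terms of the norm. For the first term, take $F_{ij}=W_{ij}e_ie_j^T$. Its two variance matrices are diagonal and contain the squared row and column norms of $W$. For row $i$, take $F_{ij}=\sqrt{d_1/\rho}\,W_{ij}e_j^TP_V$ in that row and zero elsewhere. Then $\|F_{ij}\|\le\sqrt{d_1/d_2}\,|W_{ij}|$, so both $\max_j\|F_{ij}\|$ and $\sum_j\|F_{ij}\|^2$ are at most $w/d_2\le\beta$. Columns are symmetric, and \eqref{eq:batch} follows.

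We need two kinds of flat matrices.
\begin{itemize}
\item[(a)] Let $E=\sum_{k<K}Q_k^{-1}(U_kV_k^T)$. The $k$-th term has entries at most $\rho_k/\sqrt N$ in absolute value, and $UV^T$ has row norms at most $\sqrt{\rho/d_1}$. So $E$ has row norms at most $(\sqrt\rho+\nu)/\sqrt{d_1}$, and likewise for columns. As $\nu\le\nu^2$, the matrix $E$ is $2(\rho+\nu^2)$-flat.
\item[(b)] If $\|Z\|_\diamond\le1$, then $P_TZ$ is $3\rho$-flat. Indeed, each of the three terms defining $P_TZ$ has absolute entries at most $\rho/\sqrt N$. Writing $P_TZ=ZP_V+P_UZ(\Id-P_V)$ bounds its squared row norms by $2\rho/d_1$, and columns are symmetric.
\end{itemize}

\paragraph{Step 2.} Show that the norm grows in unobserved directions.

Generate $S$ by drawing independent uniform positions until $n$ distinct ones have appeared. Let $L=\lceil\log_4(24M)\rceil$. From the first $n$ draws, form one batch of size $\lfloor n/2\rfloor$ and $L-1$ further batches of size $\lfloor n/(2L)\rfloor$. These batches are independent and lie in $S$. With their operators $\mS_1,\dots,\mS_L$, set
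\[
W_0=E,\qquad Z_j=W_{j-1}-\mS_jW_{j-1},\qquad W_j=P_TZ_j.
\]
Apply \eqref{eq:batch} to $4^{j-1}W_{j-1}$ conditionally on the earlier batches, using (a) for $j=1$ and (b) afterwards. Also apply Lemma~\ref{lem:iso} with $\delta=1/2$. By \eqref{eq:n2} with $C$ large, with probability at least $1-M^{-3}$ we have both \eqref{eq:iso} and $\|Z_j\|_\diamond\le4^{-j}$ for all $j\le L$.

Let $\fX(H)=0$. Then \eqref{eq:iso} gives $\|H\|_F\le4p^{-1/2}\|P^\perp H\|_s$. Since $\mS_jW_{j-1}$ is supported on $S$,
\[
\langle W_{j-1},H\rangle=\langle Z_j,H\rangle=\langle W_j,H\rangle+\langle Z_j,P^\perp H\rangle.
\]
We telescope, and use $\|Z_L\|_F\le4^{-L}\sqrt M$ and $p^{-1}\le M$, to obtain
\[
|\langle E,H\rangle|\le\sum_{j<L}4^{-j}\|P^\perp H\|_s+\|Z_L\|_F\|H\|_F
\le\Bigl(\frac13+\frac16\Bigr)\|P^\perp H\|_s.
\]
Now bound $\|Q_k(X^*+H)\|_s$ from below by pairing with $U_kV_k^T$. For $k=k'$, add the polar factor of $P^\perp H$ to this test matrix, which keeps its spectral norm equal to one. Summing over $k$ gives
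\begin{equation}\label{eq:sharp}
(K-1)\bigl(\|X^*+H\|_{s,T}-\|X^*\|_{s,T}\bigr)\ge\langle E,H\rangle+\|P^\perp H\|_s\ge\frac{\sqrt p}{8}\|H\|_F.
\end{equation}

\paragraph{Step 3.} Bound the error.

Write $\hat X-X^*=D+H$, where $D$ is supported on $S$ and $\fX(H)=0$. By optimality, $\Psi=(\fX^*(\mE)-D)/(n\lambda_n)$ is a subgradient of $\|\cdot\|_{s,T}$ at $\hat X$. It is supported on $S$, and $\|\Psi\|_F\le N^{1/4}$ by \eqref{eq:lip}. Therefore
\[
\|D\|_F\le\|\mE\|+N^{1/4}n\lambda_n,\qquad
\|\hat X\|_{s,T}-\|X^*\|_{s,T}\le\langle\Psi,D\rangle\le N^{1/4}\|D\|_F.
\]
Since $X^*+H=\hat X-D$, the left side of \eqref{eq:sharp} is at most $2(K-1)N^{1/4}\|D\|_F$. Hence $\|H\|_F\le16(K-1)N^{1/4}p^{-1/2}\|D\|_F$, which proves the first claim. The second follows from \eqref{eq:noise}, $N^{1/4}\le\sqrt n$ and $K^{-1}\sum_{k<K}\sqrt{R_k}\ge1/2$. \qed

\section{Proof of Theorem \ref{thm:als}}\label{app:als}

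The noise and the penalty enter the iteration through one number,
\[
\eta=\sup\bigl\{p^{-1}\langle\mE,\fX(D)\rangle+N\lambda_ng(D):\ D\in\mM,\ \|D\|_F\le1\bigr\}.
\]
The next lemma is deterministic and holds for any seminorm $g$.

\begin{lemma}\label{lem:sweep}
Suppose that \eqref{eq:iso} holds with $\delta=1/(25\sqrt K)$. If $\|X(\mG^0)-X^*\|_F\le r$ and $3\sqrt K\eta\le r$, then for all $t\ge0$,
\[
\|X(\mG^t)-X^*\|_F\le2^{-t}\|X(\mG^0)-X^*\|_F+3\sqrt K\eta.
\]
\end{lemma}

\begin{proof}
Put $\theta=2r/\sigma_*=\delta\sqrt p/2$. We first record a perturbation bound. If $\|X-X^*\|_F\le2r$ and the rows of $Q_j(X)$ lie in a subspace $W$ of dimension at most $R_j$, then
\begin{equation}\label{eq:angle}
\|P_W-P_{V_j}\|\le\theta.
\end{equation}
Indeed, $Q_j(X^*)(\Id-P_W)=Q_j(X^*-X)(\Id-P_W)$ gives $\|P_{V_j}(\Id-P_W)\|\le\theta<1$. So $\dim W=R_j$, and both this norm and the one in \eqref{eq:angle} equal the sine of the largest principal angle. The same holds for columns and $U_j$.

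Consider a sweep that replaces the cores $G_k$ by $G_k^+$. Let $X_k$ be the tensor after $k$ updates, put $\Delta_k=X_k-X^*$, and suppose that $\|\Delta_0\|_F\le r$. For $1\le k<K$, define two orthogonal projections on tensors:
\begin{itemize}
\item $A_k$ projects the columns of $Q_k(\cdot)$ onto the column space of $G^+_{\le k}$;
\item $B_k$ projects the rows of $Q_k(\cdot)$ onto the row space of $G_{k<}$.
\end{itemize}
Set $A_0=B_K=\Id$ and $A_K=0$. The ranges of $A_0,A_1,\dots,A_K$ are nested and decreasing. The projection $B_k$ commutes with $A_{k-1}$ and $A_k$, because it acts on different modes.

The $k$-th update searches over the range $\mL_k\subset\mM$ of $A_{k-1}B_k$. This subspace contains $X_{k-1}$ and $X_k$. Let
\[
\xi_k=A_{k-1}B_k\Delta_k,\qquad s_k=\sum_{j\le k}\|\xi_j\|_F^2.
\]
We show that the $\xi_k$ are small and that they control $\Delta_K$.

\paragraph{Step 1.} Show that sampling nearly preserves inner products on $\mL_k+\R X^*$.

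Suppose that $\|\Delta_{k-1}\|_F\le2r$, and let $D\in\mL_k+\R X^*$. If $k\le k'$, every member of $\mL_k$ has its rows in the row space $W$ of $G_{k'<}$. So does $(\Id-P_U)D$, because $(\Id-P_U)X^*=0$. Thus
\[
P^\perp D=(\Id-P_U)D(P_W-P_V).
\]
Applying \eqref{eq:angle} to $X_{k-1}$ gives $\|P^\perp D\|_F\le\theta\|D\|_F$. If $k>k'$, the transposed argument with the column space of $G^+_{\le k'}$ gives the same bound.

The right side of \eqref{eq:iso} is therefore at most $2\delta\|D\|_F$, so $\bigl|p^{-1}\|\fX(D)\|^2-\|D\|_F^2\bigr|\le5\delta\|D\|_F^2$. By polarization,
\begin{equation}\label{eq:inner}
\bigl|p^{-1}\langle\fX(D),\fX(D')\rangle-\langle D,D'\rangle\bigr|\le5\delta\|D\|_F\|D'\|_F
\qquad(D,D'\in\mL_k+\R X^*).
\end{equation}

\paragraph{Step 2.} Bound $\xi_k$ by optimality.

Compare the objective at $X_k$ and at $X_k-u\xi_k\in\mL_k$, and let $u\downarrow0$. Since $g(X_k-u\xi_k)\le g(X_k)+ug(\xi_k)$, we get
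\[
p^{-1}\langle\fX(\Delta_k),\fX(\xi_k)\rangle\le p^{-1}\langle\mE,\fX(\xi_k)\rangle+N\lambda_ng(\xi_k)\le\eta\|\xi_k\|_F.
\]
As $\langle\Delta_k,\xi_k\rangle=\|\xi_k\|_F^2$, inequality \eqref{eq:inner} yields
\begin{equation}\label{eq:xi}
\|\xi_k\|_F\le5\delta\|\Delta_k\|_F+\eta.
\end{equation}
The update does not change the component of the error orthogonal to $\mL_k$. Hence $\|\Delta_k\|_F^2\le\|\Delta_{k-1}\|_F^2+\|\xi_k\|_F^2$, and so $\|\Delta_k\|_F^2\le\|\Delta_0\|_F^2+s_k$.

If \eqref{eq:xi} holds for the first $k$ updates, squaring and summing gives
\[
s_k\le50K\delta^2\bigl(\|\Delta_0\|_F^2+s_k\bigr)+2K\eta^2.
\]
Since $50K\delta^2\le1/9$, it follows that
\begin{equation}\label{eq:sum}
s_k\le\tfrac18\|\Delta_0\|_F^2+\tfrac94K\eta^2\le r^2.
\end{equation}
In particular $\|\Delta_k\|_F\le2r$, so Step 1 applies to the next update. By induction, \eqref{eq:sum} holds for $k=K$.

\paragraph{Step 3.} Split the error at the end of the sweep.

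The tensors $D_k=(A_{k-1}-A_k)\Delta_K$, $1\le k\le K$, are orthogonal and sum to $\Delta_K$. The last one is $D_K=\xi_K$. For $k<K$, both $A_{k-1}$ and $A_k$ fix $X_k$ and $X_K$, so
\[
D_k=-(A_{k-1}-A_k)X^*=(A_{k-1}-A_k)\Delta_k.
\]
The first expression shows that the rows of $Q_k(D_k)$ lie in the span of $V_k$. Applying \eqref{eq:angle} to $X_0$ gives $\|D_k-B_kD_k\|_F\le\theta\|D_k\|_F$. The second expression shows that $B_kD_k=(A_{k-1}-A_k)\xi_k$. Together,
\[
(1-\theta^2)\|D_k\|_F^2\le\|B_kD_k\|_F^2\le\|\xi_k\|_F^2.
\]
Summing over $k$ and using \eqref{eq:sum} and $\theta^2\le1/2$, we obtain
\[
\|\Delta_K\|_F^2\le2s_K\le\tfrac14\|\Delta_0\|_F^2+\tfrac92K\eta^2\le r^2.
\]
The argument therefore applies to every sweep. After $t$ sweeps, the squared error is at most $4^{-t}\|X(\mG^0)-X^*\|_F^2+6K\eta^2$, which proves the lemma.
\end{proof}

We now deduce Theorem~\ref{thm:als}. By Lemma~\ref{lem:iso}, \eqref{eq:n} and $K\le3\log M$, inequality \eqref{eq:iso} with $\delta=1/(25\sqrt K)$ fails with probability at most
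\[
2N\exp\Bigl(-\frac{n}{5000K\rho M}\Bigr)\le2M^2\exp\Bigl(-\frac{C_m\log^2M}{15000}\Bigr)\le\epsilon M^{-3},
\]
provided that $C_0$ is large. Assume from now on that it holds.

The map $\mG\mapsto X(\mG)$ is multilinear and satisfies $\|X(\mG)\|_F\le\prod_k\|G_k\|_F$. So Assumption~\ref{as:init} gives $r\le\|X^*\|_F\le1$ and
\[
\|X(\mG^0)-X^*\|_F\le(1+C_\gamma)^K-1\le2KC_\gamma\le r.
\]
The condition on $t$ says that $2^{-t}C_\gamma\le Nb_n/K$. Hence $2^{-t}\|X(\mG^0)-X^*\|_F\le2Nb_n$, which also settles the case $t=0$.

For $D\in\mM$, \eqref{eq:noise} and Assumption~\ref{as:proj} give
\[
p^{-1}\langle\mE,\fX(D)\rangle+N\lambda_ng(D)\le(\kappa+1+\epsilon)N\lambda_n\|D\|_{s,T}.
\]
By \eqref{eq:lip}, $\eta\le2\kappa Nb_n/(K-1)$, and therefore $3\sqrt K\eta\le9\kappa Nb_n$. If $9\kappa Nb_n\le r$, Lemma~\ref{lem:sweep} bounds the error by $11\kappa Nb_n$, as claimed.

Otherwise $\lambda_n\ge\lambda_0:=r/(18\kappa N\sum_{k<K}\sqrt{R_k})$, and a crude bound suffices. For $t\ge1$, the tensor $X=X(\mG^t)$ minimizes the objective over a linear space. Comparing it with zero, and using Assumption~\ref{as:proj} and \eqref{eq:noise}, we get
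\[
\lambda_n\frac{1-\epsilon}{\max_kR_k}\|X\|_F\le\lambda_ng(X)\le\frac{\|Y\|^2}{2n}\le\frac1n+n^2\lambda_n^2.
\]
Consequently,
\[
\|X-X^*\|_F\le\Bigl\{\frac1{\lambda_0}+\frac{\max_kR_k}{1-\epsilon}\Bigl(\frac1{n\lambda_0^2}+n^2\Bigr)\Bigr\}\lambda_n.
\]
Since $\lambda_n\le b_n$, we may take $C_A$ to be the larger of $11\kappa N$ and the expression in braces. \qed

\end{document}
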